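# On the Average Loss of Right-Hand Side Freedom for Optimal Partition Invariance in Strictly Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove two asymptotically sharp bounds for strictly convex quadratic programs with $m$ equations. Both concern the sum of two dimensions: that of the dual optimal set, and that of the set of right-hand side perturbations preserving the optimal partition. Greenberg, Holder, Roos and Terlaky asserted that this sum is $m$ whenever the columns of the positive variables have rank $m$. The assertion is false, and we determine how much of it the most favorable Hessian can save when the sum is averaged uniformly over all optimal partitions. If the constraint matrix contains $k$ disjoint bases, the average is at most $m/2+2m^2(2/3)^k$, and some programs exceed $m/2$. For almost every constraint matrix with at least $4m$ columns, it is at most $m/3+O(m^{21/22})$, even if the Hessian is chosen to suit the matrix. Every constraint matrix admits a Hessian for which it is at least $m/3$.

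**Keywords:** quadratic programming, optimal partition, sensitivity analysis, degrees of freedom, genericity.

## 1 Introduction and Background

We study the quadratic program

$$\min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\},$$

whose optimality conditions are

$$Ax=b,\qquad A^Ty+s-Qx=c,\qquad x,s\ge0,\qquad x^Ts=0.\tag{1}$$

All vectors are columns, and $A$ is $m\times n$ of rank $m\ge1$. Except when quoting earlier work, we assume the program is *strictly convex*: $Q$ is symmetric positive semi-definite, and it is positive definite on the null space of $A$. The primal solution is then unique when it exists.

Let $QD^*$ be the set of optimal pairs $(y,s)$. In the optimal partition $\pi=(B|T|N)$, the set $B$ is the support of the primal solution, $N$ is the union of the supports of the optimal $s$, and $T$ holds the remaining indexes (see [3]). For rim data $(b,c)$, let $H$ be the set of directions $(\delta b,\delta c)$ along which sufficiently short steps preserve the optimal partition. Put

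$$H_b=\{\delta b:(\delta b,0)\in H\},\qquad H_c=\{\delta c:(0,\delta c)\in H\}.$$

For linear programs, Greenberg [9] proved the decoupling principle $H=H_b\times H_c$. Greenberg, Holder, Roos and Terlaky [10] proved that the dimensions of $H_b$ and of the dual optimal set add up to $m$. For convex quadratic programs, part 2 of their Theorem 3.1 states that

$$\dim(QD^*)+\dim(H_b)=m-\operatorname{rank}(A_B\ A_T)+\operatorname{rank}(A_B),\tag{2}$$

and they conclude that $\dim(H)=\dim(H_b)+\dim(H_c)$. Later work treats simultaneous perturbations [8], the polyhedral structure of invariancy regions [11], and semidefinite programs [14]. We know of no published correction of (2), or of any bounds on its typical error.

Equation (2) is correct when $T=\emptyset$, but a two-variable example refutes it in general. This raises the question of how nearly it can hold if we are free to design the objective.

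Let $\Pi$ be the set of partitions that are optimal for some rim. We shall see that $\Pi$ depends only on $A$. For fixed $A$ and $Q$, the left side of (2) depends only on $\pi$, and we write

$$d(\pi)=\dim(QD^*)+\dim(H_b),\qquad \bar d(A,Q)=\frac1{|\Pi|}\sum_{\pi\in\Pi}d(\pi).$$

Each invariancy region is thus counted once, whatever its dimension. In the asymptotic regimes below, (2) predicts $d(\pi)=m$ for nearly every $\pi$.

Section 2 shows that $\bar d\le m/2+2m^2(2/3)^k$ when $A$ contains $k$ disjoint bases, and that the term $m/2$ cannot be reduced. Section 3 contains the main result: if $n\ge4m$ and the entries of $A$ are algebraically independent, then

$$\frac m3\ \le\ \max_Q\bar d(A,Q)\ \le\ \frac m3+O(m^{21/22}).$$

## 2 Arbitrary Constraint Matrices

The smallest case shows how a degree of freedom is lost.

**Example:** $\min\{c^Tx+\frac12(x_1^2+x_2^2):x_1+x_2=b,\ x\ge0\}$.

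> The optimal partition is $(\{1\}|\{2\}|\emptyset)$ exactly when $c_2-c_1=b>0$. At such a rim the dual solution is unique, $\dim(H)=2$, $\dim(H_c)=1$ and $H_b=\{0\}$. Hence (2) reads $0=1$, and the dimensions are not additive. The error in [10] is equation (6) of its Lemma 3.2, which here reads $2=3$. Parts 1 and 3 of its Theorem 3.1 do not use that equation. □

To study $d(\pi)$ we express it as the dimension of an intersection. Write vectors of $\mathbb R^{2n}$ as $v=(w,u)$, where $w$ is a change in $x$ and $u$ is a change in $s$. For any of the $3^n$ partitions $\pi=(B|T|N)$, optimal or not, define

$$\begin{aligned}
C&=\{(w,\,Qw-A^Ty):\ w\in\mathbb R^n,\ y\in\mathbb R^m\},\\
X_\pi&=\{(w,u):\ w_{T\cup N}=0,\ u_{B\cup T}=0\},\\
V_\pi&=C\cap X_\pi .
\end{aligned}$$

Strict convexity enters through the following fact:

$$(w,u)\in C,\quad Aw=0,\quad w^Tu=0\quad\Longrightarrow\quad w=0.\tag{3}$$

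Indeed, the first two conditions give $w^Tu=w^TQw$.

**Lemma 2.1** *For every partition $\pi=(B|T|N)$ the following hold.*

1. $\dim(V_\pi)\le m$.
2. *$\pi\in\Pi$ if, and only if, $A_Bz_B+A_Tz_T=0$ has a solution with $z_T>0$.*
3. *At any rim with optimal partition $\pi$, we have $d(\pi)=\dim(V_\pi)$ and*
$$\dim(H)-\dim(H_b)-\dim(H_c)=\operatorname{rank}(A_B)-\dim(H_b)\ge0.$$

**Proof:** Put $J=B\cup T$, and consider the map $(w,u)\mapsto Aw$ on $V_\pi$. Its image lies in $\operatorname{col}(A_B)$. By (3), its kernel is $\{(0,A^Ty):A_J^Ty=0\}$, which has dimension $m-\operatorname{rank}(A_J)$. This proves part 1.

Take any $y$ and any $x,s\ge0$ with supports $B$ and $N$, and define $(b,c)$ by (1). Every rim with optimal partition $\pi$ arises in this way. The primal solution is $x$, and the dual solutions are the pairs $(y-\eta,s+A^T\eta)$ with $A_B^T\eta=0$ and $s+A^T\eta\ge0$. So $\pi$ is the optimal partition exactly when

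$$A_B^T\eta=0,\quad A_T^T\eta\ge0\quad\Longrightarrow\quad A_T^T\eta=0.$$

This condition does not involve $(x,y,s)$, and Tucker's theorem of the alternative turns it into the condition in part 2. When it holds, $\dim(QD^*)=m-\operatorname{rank}(A_J)$.

For $\pi\in\Pi$, the rims with optimal partition $\pi$ are therefore the image of an open subset of $X_\pi\times\mathbb R^m$ under the linear map in (1). Hence

$$H=\{(Aw,\ A^Ty+u-Qw):\ (w,u)\in X_\pi,\ y\in\mathbb R^m\}.$$

It follows that $H_b=\{Aw:(w,u)\in V_\pi\}$, and the kernel computed above gives $d(\pi)=\dim(V_\pi)$. Finally, the projection of $H$ onto its first component has image $\operatorname{col}(A_B)\supseteq H_b$ and kernel $\{0\}\times H_c$. This proves the last statement. □

From now on, $\mathbb E$ and $\Pr$ refer to a random partition that puts each index into $B$, $T$ or $N$ independently, with probability $1/3$ each. Let

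$$\rho=\Pr[\operatorname{rank}(A_B)<m].$$

By Lemma 2.1, $\Pi$ contains every partition with $\operatorname{rank}(A_B)=m$. If a function $\varphi$ of the partition takes values in $[0,M]$, its average $\bar\varphi$ over $\Pi$ thus satisfies $(1-\rho)\bar\varphi\le\mathbb E\varphi$, so

$$\bar\varphi\le\mathbb E\varphi+M\rho.\tag{4}$$

**Theorem 2.1** *Suppose the columns of $A$ contain $k$ pairwise disjoint bases. Then every strictly convex program with constraint matrix $A$ has*

$$\bar d(A,Q)\le \frac m2+2m^2\left(\frac23\right)^k,$$

*and the fraction of its optimal partitions with $d(\pi)=m$ is at most $2^{-m}+2m(2/3)^k$.*

**Proof:** Reveal the partition one basis at a time. If the columns placed in $B$ so far span a subspace of codimension $q$, the next basis has $q$ columns that are independent modulo this subspace. Each joins $B$ with probability $1/3$, so the expected codimension falls to at most $2q/3$. Hence $\rho\le m(2/3)^k$.

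Now fix $N$, and suppose its complement $J$ has $\operatorname{rank}(A_J)=m$. This event has probability at least $1-\rho$. By the proof of Lemma 2.1, the map $(w,u)\mapsto w$ is injective on $W=V_{(J|\emptyset|N)}$, and $\dim(W)\le m$. So there is a set $I\subseteq J$ with $|I|\le m$ such that $(w,u)\mapsto w_I$ is injective on $W$.

Since $V_\pi=\{(w,u)\in W:w_T=0\}$, we have $\dim(V_\pi)\le|I\cap B|$. Given $N$, the indexes of $I$ belong to $B$ independently with probability $1/2$. Therefore

$$\mathbb E\dim(V_\pi)\le m/2+m\rho,\qquad \Pr[\dim(V_\pi)=m]\le2^{-m}+\rho.$$

Both claims follow from (4). □

The next theorem supplies the matching constructions. The first uses the covariance matrix of Brownian motion, whose Markov property is an exact instance of the screening effect known in kriging [15].

**Theorem 2.2** *The following hold with $Q$ positive definite.*

1. *For all $m,k\ge1$ there are $A$, containing $k$ disjoint bases, and $Q$ such that $\bar d(A,Q)>m/2$ and more than a fraction $2^{-m}$ of the optimal partitions have $d(\pi)=m$.*
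2. *For every $A$ there is $Q$ such that $\bar d(A,Q)\ge m/3$.*

**Proof:** First let $m=1$, $n=k$, $A=(1,\dots,1)$ and $Q_{ij}=\min\{i,j\}$. Then $x^TQx=\sum_i(x_i+\dots+x_k)^2$ is positive definite.

Suppose $J=B\cup T$ has least element $i$. The vector $Qe_i$ equals $i$ on $J$, so $V_{(J|\emptyset|N)}$ is spanned by $(e_i,Qe_i-iA^T)$. If $i\in B$, then $\pi\in\Pi$ and $d(\pi)=1$. The same conclusion holds when $J=\emptyset$. These cases account for $(3^k+1)/2$ partitions, which is more than half of $\Pi$.

For general $m$, take the direct sum of $m$ copies. The set $\Pi$ is then a product and $d$ is the sum over the copies, which proves part 1.

For part 2, let $I$ index a basis of $A$, and define $Q$ by

$$x^TQx=\|Ax\|^2+\sum_{j\notin I}x_j^2.$$

This form is positive definite. For $j\in I$ we have $Qe_j=A^TAe_j$, so $(e_j,0)\in C$. Hence $d(\pi)\ge|I\cap B|$. By Lemma 2.1, moving an index into $B$ keeps a partition in $\Pi$. Each index therefore lies in $B$ for at least one third of the partitions in $\Pi$. □

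By Lemma 2.1, the failure of additivity is nonnegative, and it equals $m-d(\pi)$ when $\operatorname{rank}(A_B)=m$. At most a fraction $\rho$ of $\Pi$ has $\operatorname{rank}(A_B)<m$, so we obtain the following lower bound.

**Corollary 2.1** *Under the assumptions of Theorem 2.1, the average of $\dim(H)-\dim(H_b)-\dim(H_c)$ over $\Pi$ is at least $m/2-3m^2(2/3)^k$.* □

The first construction in Theorem 2.2 uses a very special constraint matrix. We next show that, for almost every matrix with $n\ge4m$, the second construction is asymptotically optimal.

## 3 Generic Constraint Matrices

Call $A$ *generic* if its entries are algebraically independent over the rationals. Almost every matrix is generic. No such assumption is made about $Q$, which may depend on $A$ in any way.

The proof compares two counts of equations. The first three lemmas are used to show that most of each $V_\pi$ lies in one subspace whose first-order motion can be stopped by $o(m^2)$ linear equations. The fourth shows that, if the average dimension exceeded $m/3$ by a positive fraction of $m$, stopping that motion would impose on the order of $m^2$ equations on $A$.

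For a subspace $V\subseteq\mathbb R^{2n}$, let $\sigma(V)$ be the set of indexes $j$ such that $w_j$ or $u_j$ is nonzero for some $(w,u)\in V$. Put $p_j=\Pr[j\in\sigma(V_\pi)]$. The first lemma makes our estimates independent of $n$. It combines the usual induction for hypercontractive inequalities with a double count like that in the sampling lemma of [7].

**Lemma 3.1** $\sum_jp_j^{2/3}\le25m$.

**Proof:** Let $\alpha=3^{-2/3}$ and $\tau=1-2\alpha>0$. Let $\mathbb E'$ refer to the product distribution that puts each index into $B,T,N$ with probabilities $\alpha,\tau,\alpha$. Call a function $\varphi\ge0$ of the partition *monotone* if moving an index out of $T$ never decreases it. We claim that monotone functions satisfy

$$(\mathbb E\varphi^{3/2})^{2/3}\le\mathbb E'\varphi .$$

For one index, $(\varphi_B,\varphi_T,\varphi_N)$ is a nonnegative combination of $(1,1,1)$, $(1,0,0)$ and $(0,0,1)$. Equality holds for these three, so the triangle inequality proves the claim. For more indexes, fix the position of the last one and apply induction to the others. The resulting conditional $\mathbb E'$-expectation is monotone in the last index, and the one-index case applies to it.

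The indicator of $j\in\sigma(V_\pi)$ is monotone, so $\sum_jp_j^{2/3}\le\mathbb E'|\sigma(V_\pi)|$.

If $j\in\sigma(V_\pi)$, moving $j$ into $T$ strictly shrinks $V_\pi$ and multiplies the probability of the partition by $\tau/\alpha$. Conversely, fix a partition $(B|T|N)$. Each $j\in T$ whose move into $B$ enlarges the space gives a vector of $V_{(B\cup T|\emptyset|N)}$ for which $w_T$ has support $\{j\}$. These vectors are independent, so there are at most $m$ such indexes. The same argument applies to moves into $N$. Thus

$$\mathbb E'|\sigma(V_\pi)|\le2m\alpha/\tau<25m.\qquad\square$$

The next lemma is a one-sided variant of the scaling theorems of Barthe [1] and Forster [6]. Its proof adapts the compactness argument of Bennett, Carbery, Christ and Tao [2].

**Lemma 3.2** *Let $V$ be a random subspace, with finitely many values, of a finite-dimensional real space $F$, and let $\lambda>0$. There are a subspace $U\subseteq F$ and an inner product on $U$ such that*

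$$\mathbb E[\dim(V)-\dim(V\cap U)]\le\lambda\dim(F),\qquad \mathbb EP\succeq\tfrac\lambda2I,$$

*where $P$ is the orthogonal projector of $U$ onto $V\cap U$.*

**Proof:** Choose $U$ to maximize $\mathbb E\dim(V\cap U)-\lambda\dim(U)$, which takes finitely many values. Comparison with $F$ gives the first inequality. Replace $V$ by $V\cap U$ and identify $U$ with $\mathbb R^q$; the case $q=0$ is trivial. Comparison with any subspace $W\subseteq U$ gives

$$\mathbb E[\dim(V)-\dim(V\cap W)]\ge\lambda(q-\dim(W)).\tag{5}$$

Let the columns of $G$ be a basis of $V$. For symmetric $M\succeq I$ define

$$\psi(M)=\mathbb E\log\det(G^TMG)-\lambda\log\det M,$$

where an empty determinant is $1$. We first show that $\psi$ is bounded below.

Write $M=O\operatorname{diag}(t_1,\dots,t_q)O^T$, with $O$ orthogonal and $t_1\ge\dots\ge t_q\ge1$. Scan the rows of $O^TG$ from the top, keeping each row that is independent of its predecessors, and let $K$ index the rows kept. Apply (5) with $W$ spanned by the last $q-i$ columns of $O$. This gives $\mathbb E|K\cap\{1,\dots,i\}|\ge\lambda i$ for every $i$. Summation by parts then yields

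$$\mathbb E\sum_{i\in K}\log t_i\ge\lambda\sum_{i=1}^q\log t_i.$$

By the Cauchy–Binet formula,

$$\det(G^TMG)\ge\det\big((O^TG)_{K\bullet}\big)^2\prod_{i\in K}t_i.$$

With the same sets $K$, these finitely many minors stay bounded away from zero on a neighborhood of $O$. So $\psi$ is bounded below there, uniformly in $t$. Compactness of the orthogonal group gives a global lower bound.

Now use the inner product defined by $M$, and suppose a unit vector $a$ has $\mathbb E\|Pa\|^2<\lambda/2$. Replacing $M$ by $M+Maa^TM$ doubles $\det M$ and multiplies $\det(G^TMG)$ by $1+\|Pa\|^2$. This lowers $\psi$ by at least $\lambda(\log2-\frac12)>0$. Hence no such $a$ exists when $\psi(M)$ is close enough to its infimum. □

We shall use the Efron–Stein inequality [4, Theorem 3.1]: a function $\varphi$ of independent variables satisfies

$$\operatorname{Var}\varphi\le\sum_j\mathbb E(\varphi-\varphi_j)^2\tag{6}$$

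whenever $\varphi_j$ does not depend on the $j$th variable. For us, $\varphi_j$ will be the value of $\varphi$ after index $j$ is moved into $T$.

Call a family of subspaces, indexed by the partitions of a finite set $R$, *gradual* if moving one index into $T$ always gives two nested subspaces whose dimensions differ by at most one. The next lemma turns scaling into a bound on degrees of freedom. Dvir, Garg, Oliveira and Solymosi [5] used scaling for a similar purpose with point configurations.

**Lemma 3.3** *Let $P_\pi$ and $P'_\pi$ be the orthogonal projectors onto two gradual families, in Euclidean spaces $U$ and $U'$. Suppose $\mathbb EP_\pi\succeq\frac\lambda2I$ and $\mathbb EP'_\pi\succeq\frac\mu2I$, with $\lambda,\mu>0$. Then the bilinear forms on $U\times U'$ that vanish on $P_\pi U\times P'_\pi U'$ for every $\pi$ make up a space of dimension at most $16|R|/(\lambda\mu)^2$.*

**Proof:** Put $D_\pi=P_\pi-\mathbb EP_\pi$ and $D'_\pi=P'_\pi-\mathbb EP'_\pi$. These have operator norm at most one. Moving an index into $T$ changes $P_\pi$ by zero or by plus or minus a rank-one projector. So (6) gives

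$$\mathbb E[\operatorname{tr}(MD_\pi)^2]\le|R|$$

for every fixed $M$ of operator norm at most one, and likewise for $D'_\pi$.

Let $\Gamma=\mathbb E[D_\pi\otimes D'_\pi]$, and let $\omega$ be an independent copy of $\pi$. By the Cauchy–Schwarz inequality, the Frobenius norm of $\Gamma$ satisfies

$$\|\Gamma\|_F^2=\mathbb E\big[\operatorname{tr}(D_\omega D_\pi)\operatorname{tr}(D'_\omega D'_\pi)\big]\le|R|.$$

Regard a form with the stated property as a vector $\beta\in U\otimes U'$. Then $(P_\pi\otimes P'_\pi)\beta=0$ for every $\pi$, so

$$\|\Gamma\beta\|=\|(\mathbb EP_\pi\otimes\mathbb EP'_\pi)\beta\|\ge\tfrac14\lambda\mu\|\beta\|.$$

Squaring and summing over an orthonormal basis of these forms gives the result. □

To differentiate without knowing how $Q$ depends on $A$, we use derivations. A *derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ satisfying $\partial(ab)=a\,\partial b+b\,\partial a$. It acts entrywise on vectors and matrices, and it maps each coordinate subspace into itself.

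The derivations form a real vector space $\mathcal D$. Their values can be prescribed freely on any algebraically independent set [12, Chapter VIII, §5]. Hence, for generic $A$, the linear map $\partial\mapsto\partial A$ takes $\mathcal D$ onto $\mathbb R^{m\times n}$.

A *cyclic triple* consists of three partitions of the form

$$\pi_1=(I_1|I_3|I_2),\qquad\pi_2=(I_2|I_1|I_3),\qquad\pi_3=(I_3|I_2|I_1).$$

Write $X_i=X_{\pi_i}$. A vector in $X_i$ has $w$ supported in $I_i$ and $u$ supported in $I_{i+1}$, with subscripts taken modulo 3. Thus $\mathbb R^{2n}=X_1\oplus X_2\oplus X_3$.

**Lemma 3.4** *Let $A$ be generic with $n\ge4m$. Fix a cyclic triple and a subspace $U\subseteq C$. Suppose $\mathcal D_0$ is a subspace of $\mathcal D$, of codimension at most $\ell$, such that $\partial U\subseteq U+X_i$ for all $\partial\in\mathcal D_0$ and $i=1,2,3$. Then*

$$\sum_{i=1}^3\dim(U\cap X_i)\le m+1+9\sqrt\ell .$$

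**Proof:** Write the left side as $m+\kappa$. Lemma 2.1 gives $\kappa\le2m$, so we may assume $\kappa>0$ and $\ell\le m^2$. Throughout, $\partial$ ranges over $\mathcal D_0$. Since $A$ is generic, the matrices $\partial A$ satisfy at most $\ell$ independent homogeneous linear equations. We use this fact three times.

*Step 1: few vectors of $U$ have $w=0$.* These vectors are of the form $(0,A^Ty)$, where $y$ ranges over a space of some dimension $f$.

Choose $i$ with $\dim(X_i)\le2n/3$. As $\dim(C)=n+m$, the codimension of $C+X_i$ is at least $n/3-m\ge m/3$. The space

$$L=\{u:(0,u)\in C+X_i\}$$

has the same codimension in $\mathbb R^n$, because $C+(\{0\}\times\mathbb R^n)=\mathbb R^{2n}$.

If $(0,A^Ty)\in U$, then $\partial(A^Ty)\in L$. Also $A^T\partial y\in L$, so $(\partial A)^Ty\in L$. This imposes at least $fm/3$ independent equations on $\partial A$. Hence

$$f\le3\ell/m\le3\sqrt\ell.\tag{7}$$

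*Step 2: an invariant space.* Each $U+X_i$ is invariant under $\partial$. So are

$$\hat U=\bigcap_i(U+X_i),\qquad Y_i=\hat U\cap X_i,\qquad Y=Y_1\oplus Y_2\oplus Y_3.$$

Let $r=\dim(\hat U)-\dim(U)$. Since $\hat U+X_i=U+X_i$, we have $\dim(Y_i)=\dim(U\cap X_i)+r$, and therefore

$$\dim(Y)=m+\kappa+3r.$$

As $Y\subseteq\hat U$, the subspace $Y\cap U$ has codimension at most $r$ in $Y$. Consequently

$$S=\{(w,u)\in Y\cap U:Aw=0\}$$

has dimension at least $\kappa+2r$.

Define

$$\Omega(v,v')=w^Tu'-w'^Tu,\qquad Y^0=\{v\in Y:\Omega(v,v')=0\text{ for all }v'\in Y\}.$$

The rule $\partial\Omega(v,v')=\Omega(\partial v,v')+\Omega(v,\partial v')$ shows that $Y^0$ is invariant too.

For $v=v_1+v_2+v_3$ with $v_i\in Y_i$, the supports give

$$w^Tu=\Omega(v_2,v_1)+\Omega(v_3,v_2)+\Omega(v_1,v_3)=\Omega(v_2-v_3,\ v_1-v_3).$$

(Up to sign, the cyclic sum is the form in Kashiwara's definition of the Maslov index [13].) If $v\in S$ and $v_1-v_3\in Y^0$, then $w^Tu=0$, and (3) forces $w=0$. The linear map $S\to Y/Y^0$ given by $v\mapsto v_1-v_3$ therefore has a kernel of dimension at most $f$. It follows that

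$$\dim(Y^0)\le\dim(Y)-\dim(S)+f\le m+r+f.\tag{8}$$

*Step 3: symmetry equations.* Each $v=(w,u)\in C$ has a unique $y$, linear in $v$, with $u=Qw-A^Ty$. By the symmetry of $Q$,

$$\Omega(v,v')=y^TAw'-y'^TAw\qquad(v,v'\in C).$$

Define

$$S_0=\{v\in S:\ \Omega(v,v')=y^TAw'\text{ for all }v'\in Y\}.$$

For $v\in S$, the defining identity already holds whenever $v'\in Y\cap U$. Hence $\dim(S_0)\ge\dim(S)-r\ge\kappa+r$. Let

$$S_1=\{v\in S_0:y=0\},\qquad g=\dim(S_0)-\dim(S_1).$$

Take $v,v'\in S_0$. Then $\Omega(v,v')=0$, and $\partial v,\partial v'\in Y$. Differentiation gives

$$0=\Omega(v,\partial v')-\Omega(v',\partial v)=y^TA\,\partial w'-y'^TA\,\partial w.$$

From $Aw=0$ we get $A\,\partial w=-(\partial A)w$, and similarly for $w'$. Thus

$$y^T(\partial A)w'=y'^T(\partial A)w.\tag{9}$$

Choose a complement of $S_1$ in $S_0$, and inside it choose a complement of the vectors with $w=0$. The resulting space has dimension $g'\ge g-f$, and both $v\mapsto y$ and $v\mapsto w$ are injective on it. For a basis of this space, the matrices $y^{(i)}(w^{(j)})^T$ are linearly independent. So (9) imposes $\binom{g'}2$ independent equations on $\partial A$, and

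$$g\le f+1+\sqrt{2\ell}.\tag{10}$$

*Step 4: range equations.* By definition, $S_1\subseteq Y^0$ and $\dim(S_1)\ge\kappa+r-g$. Let $L'=\{Aw:(w,u)\in Y^0\}$. Since $Aw=0$ on $S_1$, inequality (8) gives

$$\dim(L')\le\dim(Y^0)-\dim(S_1)\le m-(\kappa-g-f).$$

For $v\in S_1$ we have $\partial v\in Y^0$, so

$$(\partial A)w=-A\,\partial w\in L'.$$

These vectors $w$ form a space of dimension at least $\kappa-g-f$. If this number is positive, we obtain at least $(\kappa-g-f)^2$ independent equations on $\partial A$. In either case $\kappa\le g+f+\sqrt\ell$. With (7) and (10), this gives

$$\kappa\le1+(7+\sqrt2)\sqrt\ell\le1+9\sqrt\ell.\qquad\square$$

The four lemmas combine to give the main result.

**Theorem 3.1** *Let $A$ be generic with $n\ge4m$. Every strictly convex program with constraint matrix $A$ satisfies*

$$\bar d(A,Q)\le\frac m3+O(m^{21/22}),$$

*where the implied constant is absolute. Some positive definite $Q$ satisfies $\bar d(A,Q)\ge m/3$.*

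**Proof:** The second statement is part 2 of Theorem 2.2. For the first, put

$$\varepsilon=m^{-1/22},\qquad R=\{j:p_j\ge\varepsilon^3\}.$$

By Lemma 3.1, $|R|\le25m/\varepsilon^2$ and $\sum_{j\notin R}p_j\le25\varepsilon m$. Let $F$ consist of the vectors $(w,u)$ with both components supported in $R$, so that $\dim(F)\le50m/\varepsilon^2$. Restricting $V_\pi$ to $F$ takes one equation for each index of $\sigma(V_\pi)\setminus R$. It therefore lowers the expected dimension by at most $25\varepsilon m$.

Apply Lemma 3.2, with parameter $\varepsilon^3$, to the random subspace $V_\pi\cap F$ of $C\cap F$. We obtain $U\subseteq C\cap F$ with

$$\mathbb E\dim(V_\pi)\le\mathbb E\dim(U\cap X_\pi)+75\varepsilon m.\tag{11}$$

Let $\perp$ refer to the standard inner product, and put $Z_\pi=F\cap U^\perp\cap X_\pi^\perp$. Apply Lemma 3.2 again, with parameter $\varepsilon^6$, to the random subspace $Z_\pi$ of $F\cap U^\perp$. We obtain $U'\subseteq F\cap U^\perp$ such that

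$$\zeta_\pi=\dim(Z_\pi)-\dim(Z_\pi\cap U')\quad\text{satisfies}\quad\mathbb E\zeta_\pi\le\varepsilon^6\dim(F).$$

The families $U\cap X_\pi$ and $Z_\pi\cap U'=U'\cap X_\pi^\perp$ depend only on the partition of $R$, and both are gradual. With the inner products supplied by Lemma 3.2, they satisfy the assumptions of Lemma 3.3 for $\lambda=\varepsilon^3$ and $\mu=\varepsilon^6$.

For a derivation $\partial$, define

$$\beta_\partial(v,z)=z^T\partial v\qquad(v\in U,\ z\in F\cap U^\perp).$$

This form is real bilinear, because $\partial(av)=a\,\partial v+(\partial a)v$ and $z^Tv=0$. It depends linearly on $\partial$, and it vanishes whenever $v\in X_\pi$ and $z\in X_\pi^\perp$. By Lemma 3.3, the derivations for which $\beta_\partial$ vanishes on $U\times U'$ have codimension at most

$$16|R|\varepsilon^{-18}\le400m\varepsilon^{-20}=400\varepsilon^2m^2.$$

Now fix a cyclic triple. At most $\dim(F)\sum_i\zeta_{\pi_i}$ further linear equations make $\beta_\partial$ vanish on $U\times Z_{\pi_i}$ for $i=1,2,3$. Let $\mathcal D_0$ be the resulting space of derivations. Its codimension is at most

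$$\ell=400\varepsilon^2m^2+\dim(F)\sum_i\zeta_{\pi_i}.$$

Since $F$ and $X_i$ are coordinate subspaces, $Z_{\pi_i}$ is the orthogonal complement of $U+(X_i\cap F)$ in $F$. Also $\partial U\subseteq F$. Hence $\partial U\subseteq U+X_i$ for every $\partial\in\mathcal D_0$, and Lemma 3.4 applies.

Choose $(I_1,I_2,I_3)$ uniformly at random. Each $\pi_i$ is then a uniformly random partition, so

$$\mathbb E\ell\le400\varepsilon^2m^2+3\varepsilon^6\dim(F)^2\le7900\,\varepsilon^2m^2.$$

Lemma 3.4 and Jensen's inequality give

$$3\,\mathbb E\dim(U\cap X_\pi)\le m+1+801\varepsilon m.$$

Together with (11), this yields

$$\mathbb E\dim(V_\pi)\le\frac{m+1}3+342\,m^{21/22}.\tag{12}$$

Finally, any $m$ columns of $A$ are independent, and $m\le n/4$. The number $|B|$ has mean $n/3$ and variance $2n/9$, so Chebyshev's inequality gives $\rho\le32/n\le8/m$. By (4), passing to the average over $\Pi$ adds at most $8$ to the bound (12). □

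The loss occurs at nearly every individual partition.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, all but a fraction $O(m^{-10/11})$ of the optimal partitions have a unique primal-dual solution and satisfy*

$$\dim(H_b)\le\frac m3+O(m^{21/22}),$$

$$\dim(H)-\dim(H_b)-\dim(H_c)\ge\frac{2m}3-O(m^{21/22}).$$

**Proof:** Moving $j$ into $T$ lowers $\dim(V_\pi)$ by one if $j\in\sigma(V_\pi)$, and otherwise leaves it unchanged. By (6) and Lemma 3.1, its variance is at most $\sum_jp_j\le25m$. It therefore exceeds the bound (12) by more than $m^{21/22}$ with probability at most $25m^{-10/11}$. Discard these partitions and those with $\operatorname{rank}(A_B)<m$. By (4), they make up a fraction $O(m^{-10/11})$ of $\Pi$. For the others the dual solution is unique, and Lemma 2.1 gives both inequalities. □

Algebraic independence can also be replaced by a single polynomial condition. For fixed $m$ and $n\ge4m$, the matrices $A$ for which some $Q$ violates the bound of Theorem 3.1 form a semialgebraic set, by the Tarski–Seidenberg theorem. This set has measure zero, so it lies in the zero set of a nonzero polynomial. The bound thus holds on an open dense set of constraint matrices.

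## 4 Concluding Comments

In a linear program with a unique dual solution, all $m$ right-hand sides can vary independently without changing the optimal partition. For strictly convex programs whose constraint matrix has many disjoint bases, at most about half of this freedom survives on average over the optimal partitions. For a generic constraint matrix with $n\ge4m$, the best possible fraction tends to one third as $m$ grows. Both fractions are sharp, so in these settings no strictly convex objective makes the dimensions even approximately additive.

These averages count invariancy regions rather than their volumes. The loss comes entirely from regions with $T\ne\emptyset$, which is where the quadratic formulas of [10] differ from the linear ones. The error term in Theorem 3.1 has not been optimized, and it improves on $m/2$ only for very large $m$. We have not determined its true order.
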